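# Generic Existence of Subgame-Perfect Equilibria for a Class of Continuous Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage games with observed actions, history-independent compact metric action sets, weakly continuous chance moves, and a finite or infinite horizon. Assume that at each stage at least two players have action sets without isolated points. We prove that for a Baire generic continuous payoff function there is an exact subgame-perfect equilibrium in behavior strategies, with no public randomization. Moreover, outcomes of approximate equilibria of nearby games are close to outcomes of its exact equilibria. The assumption cannot be dropped: for a certain six-stage game form, nonexistence is generic in an open set of payoffs.

## 1. Introduction

An equilibrium problem asks for a point $x$ such that $f(x,y)\ge 0$ for every $y$ [1]. Zaslavski [2] showed that, in a suitable space of approximately solvable problems, a generic problem is exactly solvable and well-posed. His perturbations act on $f$ itself. When $f$ comes from a game, only the payoffs may be perturbed, and that theorem gives no information.

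We establish such a principle for continuous dynamic games, where exact solvability is known to fail. Subgame-perfect equilibria exist if the action sets are finite [3], or if information is perfect and there are no chance moves [4]. Harris, Reny, and Robson [5] found a continuous two-stage game without one, and restored existence by adding public randomization. Luttmer and Mariotti [6] gave a counterexample with perfect information and a chance move. He and Sun [7] proved existence when the chance moves are atomless. Here no device is added, and the chance moves may have atoms or be absent.

There are $n$ players and $T\in\mathbb N\cup\{\infty\}$ stages. For each stage $t$, let $A_{t,1},\dots,A_{t,n},Z_t$ be nonempty compact metric spaces. Set
$$A_t=\prod_iA_{t,i},\qquad Y_t=A_t\times Z_t,\qquad H_t=Y_1\times\dots\times Y_t,\qquad \Omega=\prod_tY_t,$$
where $H_0$ is a singleton. All metrics are denoted by $\rho$. Finite products, including $\mathbb R^n$, carry the maximum metric. The space $P(X)$ of Borel probability measures on $X$ carries the Prokhorov metric.

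At stage $t$ the players know the history $h\in H_{t-1}$ and simultaneously choose $a\in A_t$. Then $z\in Z_t$ is drawn from $q_t(\cdot|h,a)$, where $q_t:H_{t-1}\times A_t\to P(Z_t)$ is continuous. These objects constitute the *game form*, which is fixed. A *game* is an element $u$ of the Banach space $\mathcal A=C(\Omega,\mathbb R^n)$.

A strategy $s_i$ of player $i$ is a sequence of Borel maps $H_{t-1}\to P(A_{t,i})$. Let $u(s|h)$ be the expected payoff vector of a profile $s$ after the history $h$. We call $s$ a *$\delta$-equilibrium* if
$$u_i(s_i',s_{-i}|h)\le u_i(s|h)+\delta\quad\text{for all } i,\ s_i',\ h. \tag{1.1}$$
A $0$-equilibrium is a *subgame-perfect equilibrium* (SPE). It is a solution of the equilibrium problem with
$$f(s,s')=\inf_{i,h}\,[u_i(s|h)-u_i(s'_i,s_{-i}|h)].$$
The *outcome* of $s$ is the measure it induces on $\Omega$.

A *$\delta$-equilibrium with signals* is defined in the same way, except that after each stage all players observe an independent, payoff-irrelevant signal, uniform on $[0,1]$. Ordinary $\delta$-equilibria are a special case.

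We use the following assumption.

**(A)** For each stage $t$, at least two of the spaces $A_{t,1},\dots,A_{t,n}$ have no isolated points.

**Theorem 1.1.** *Assume (A). There is a dense $G_\delta$ set $\mathcal F\subset\mathcal A$ such that each $u\in\mathcal F$ has the following properties:*

(i) *$u$ has an SPE;*

(ii) *for each $\epsilon>0$ there is $\delta>0$ such that, if $\|u'-u\|<\delta$, then the outcome of any $\delta$-equilibrium with signals of $u'$ is within $\epsilon$ of the outcome of an SPE of $u$.*

Thus the generic problem is well-posed in the set-valued sense, and public signals between the stages do not enlarge the closure of its set of equilibrium outcomes.

**Theorem 1.2.** *There are a six-stage game form, with one mover at each stage and one chance move, and an open ball in $\mathcal A$, such that the games without an SPE form a residual subset of this ball.*

Hence (A) cannot be omitted from Theorem 1.1. Genericity cannot be omitted either. To a game from Theorem 1.2, add two players who choose from $[0,1]$ at every stage, receive the sum of their own actions, and do not affect the others. In any SPE they always choose $1$. The enlarged game therefore satisfies (A) and has no SPE.

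We make no claim about history-dependent action sets, or about genericity within subspaces such as stationary discounted payoffs.

The proof of Theorem 1.1 uses several known devices:

- recursive sets of continuation payoffs [8];
- convexified payoff correspondences [5, 9];
- jointly controlled lotteries [10];
- a side game of matching-pennies type which enforces a prescribed distribution, as in [11].

That costless messages can restore existence was shown for signaling games in [12]. Our players have no costless messages. We encode the lottery in tiny variations of the actions of two players, and make it robust by a small change of payoffs. Repeating this at finer and finer scales removes the convexification at all histories simultaneously.

## 2. Auxiliary notions

In Sections 2–5 we assume (A). Fix $M\ge1$, put $Q=[-M,M]^n$, and consider games with $\|u\|<M$. Let $\Omega(h)$ be the set of plays which begin with $h$. A game is *finitary* if it depends on finitely many stages. Finitary games are dense in $\mathcal A$.

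Fix a stage $t$. For a bounded Borel function $\varphi$ on $Y_t$, set
$$\varphi[h](a)=\int\varphi(a,z)\,q_t(dz|h,a).$$
If $\varphi$ is continuous, this is continuous in $(h,a)$. Functions on $A_t$ are extended to mixed actions by integration.

A *record* is a quadruple $d=(h,v,\sigma,R)$, where $h\in H_{t-1}$, $v\in Q$, $\sigma\in\prod_iP(A_{t,i})$, and $R\subset Y_t\times Q$ is a compact set all of whose sections $R(y)$ are nonempty. Here $v$ is a promised payoff and $R(y)$ lists the permitted continuation payoffs. With the Hausdorff metric for $R$, the records form a compact space $\mathcal D_t$.

Let $R^+(y)$ and $R^-(y)$ be the coordinatewise maximum and minimum of $R(y)$. Define the *gap*
$$\Gamma(d)=\max_i\max\Big\{\sup_{a_i}R_i^+[h](a_i,\sigma_{-i})-v_i,\ \ v_i-R_i^-[h](\sigma)\Big\}. \tag{2.1}$$
The following property is immediate.

**(P1)** If $\Gamma(d)\le0$, then for *every* Borel selection $\varphi$ of $R$, $\sigma$ is a Nash equilibrium of $\varphi[h]$ with payoff $v$.

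For two records, set
$$\Delta(d',d)=\max\Big\{\rho(h',h),\ |v'-v|,\ \rho(\sigma',\sigma),\ \sup_{w\in R'}\rho(w,R)\Big\}.$$
This function is continuous and satisfies the triangle inequality. For a closed set $\mathcal C\subset\mathcal D_t$, let $\mathcal C^{[r]}$ be the closed set of all $d'$ such that $\Delta(d',d)\le r$ for some $d\in\mathcal C$.

**Lemma 2.1.** *If $\Gamma<c$ on a closed set $\mathcal C$, then $\Gamma<c$ on $\mathcal C^{[r]}$ for some $r>0$.*

*Proof.* By compactness, it suffices to show that $\Delta(d_k,d)\to0$ implies $\limsup\Gamma(d_k)\le\Gamma(d)$. Let $\psi>R^+$ be continuous. Then $R_k^+\le\psi$ for large $k$. Hence, if $a_i^k\to a_i$,
$$\limsup_k\,(R_k^+)_i[h_k](a_i^k,\sigma_{k,-i})\le\psi_i[h](a_i,\sigma_{-i}).$$
Since $R^+$ is upper semicontinuous, we may let $\psi$ decrease to $R^+$. The second term of (2.1) is treated in the same way. □

Put $R^\delta(y)=\{x\in Q:\rho((y,x),R)<\delta\}$. Let $\mathcal E_t$ be the set of records with the following property.

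**(P2)** For each $\delta>0$ there are $(h',v',\sigma')$ within $\delta$ of $(h,v,\sigma)$ and a Borel function $\varphi$ with $\varphi(y)\in\operatorname{co}R^\delta(y)$ for all $y$, such that $\sigma'$ is a Nash $\delta$-equilibrium of $\varphi[h']$ with payoff $v'$.

The set $\mathcal E_t$ is closed. For a record in $\mathcal E_t$, the vector $v$ lies in the convex hull of the projection of $R$ on $Q$.

Given $h$ and $R$, partitions of unity provide continuous functions $\varphi_k$ such that
$$\varphi_k(y)\in\operatorname{co}\{x:(y',x)\in R,\ \rho(y,y')<1/k\}. \tag{2.2}$$
The games $\varphi_k[h]$ have Nash equilibria [13], and the following property holds.

**(P3)** If $\sigma_k$ is any Nash equilibrium of $\varphi_k[h]$, with payoff $v_k$, then $(h,v,\sigma,R)\in\mathcal E_t$ for each cluster point $(v,\sigma)$ of $(v_k,\sigma_k)$.

A *constraint* is a sequence $\mathcal C=(\mathcal C_t)$ of closed sets $\mathcal C_t\subset\mathcal D_t$, with $\mathcal C_t=\mathcal D_t$ for all but finitely many $t$. Let $u$ depend only on the first $\tau$ stages. Let $V_\tau\subset H_\tau\times Q$ be its graph, and define backwards
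$$\begin{aligned}\mathcal B_t&=\{(h,v,\sigma,R)\in\mathcal E_t\cap\mathcal C_t:\ \{h\}\times R\subset V_t\},\\ V_{t-1}&=\operatorname{pr}\mathcal B_t,\end{aligned} \tag{2.3}$$
where $\operatorname{pr}(h,v,\sigma,R)=(h,v)$. These sets are compact, possibly empty. By induction,
$$(h,v)\in V_t\ \Longrightarrow\ v\in\operatorname{co}u(\Omega(h)). \tag{2.4}$$
By (P3), $V_t$ projects onto $H_t$ if $\mathcal C_j=\mathcal D_j$ for all $j>t$.

Let $U$ be a nonempty open subset of $\{\|u\|<M\}$. The pair $(U,\mathcal C)$ is *admissible* if, for each finitary $u\in U$, we have $V_0\ne\emptyset$ for all sufficiently large $\tau$. When $T<\infty$, this means $\tau=T$.

## 3. An auxiliary approximation result

We omit the index $t$ in Lemmas 3.1 and 4.1.

**Lemma 3.1.** *Let $(h_0,v^0,\sigma_0,R_0)\in\mathcal E$ and $\eta,r>0$. There exist a finitely supported profile $p$ with $\rho(p,\sigma_0)\le\eta$, points $(y_j,x_j)\in R_0$, $1\le j\le m$, and a continuous partition of unity $(\lambda_j)$ on $Y$, such that $\operatorname{supp}\lambda_j$ lies within $r$ of $y_j$ and $\bar\varphi=\sum_j\lambda_jx_j$ satisfies*
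$$\bar\varphi_i[h_0](a_i,p_{-i})\le v^0_i+\eta,\qquad\bar\varphi_i[h_0](p)\ge v^0_i-\eta\quad\text{for all }i,\ a_i. \tag{3.1}$$

*Proof.* Take a finite partition of unity $(\chi_l)$ on $Y$ with nonempty supports of diameter less than $r/2$. Set
$$P_l=\operatorname{co}\{x:(y,x)\in R_0,\ \rho(y,\operatorname{supp}\chi_l)<r/2\}.$$
Choose $\gamma\in(0,\eta/2)$ such that
$$\sum_l|\chi_l[h](a')-\chi_l[h_0](a)|\le\frac{\eta}{4M}\quad\text{if }\rho(h,h_0)\le\gamma,\ \rho(a,a')\le2\gamma. \tag{3.2}$$
Apply (P2) with $\delta<\min\{\gamma,r/2,\eta/8\}$ to obtain $h',v',\sigma',\varphi$.

Choose finite sets $K_i\subset A_i$ whose open $\gamma$-balls cover $A_i$. Partition $A_i$ into Borel pieces indexed by $k_i\in K_i$, each containing $k_i$ and contained in its $\gamma$-ball. Let $p_i(k_i)$ be the $\sigma_i'$-measure of the piece. Then $\rho(p,\sigma_0)\le\eta$.

For $k\in\prod_iK_i$, draw the $a_i$ independently from $\sigma'_i$ conditioned on the piece of $k_i$, taking $a_i=k_i$ if that piece is null. Then draw $z$ from $q(\cdot|h',a)$. Let $\mu_k$ be the law of $(a,z)$, and put $f(k)=\int\varphi\,d\mu_k$. We have
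$$f(p)=v',\qquad f_i(k_i,p_{-i})\le v'_i+\delta. \tag{3.3}$$
On $\operatorname{supp}\chi_l$, the values of $\varphi$ lie within $\delta$ of the convex set $P_l$. Hence there are $b_{k,l}\in P_l$ with
$$\Big|\int\chi_l\,(\varphi-b_{k,l})\,d\mu_k\Big|\le\delta\int\chi_l\,d\mu_k. \tag{3.4}$$

Let $(w_{i,k_i})$ be a partition of unity on $A_i$ such that $w_{i,k_i}$ equals $1$ at $k_i$ and vanishes outside its $\gamma$-ball. Put $w_k(a)=\prod_iw_{i,k_i}(a_i)$ and
$$\bar\varphi(a,z)=\sum_{k,l}w_k(a)\chi_l(a,z)\,b_{k,l}.$$
Expanding each $b_{k,l}$ as a convex combination shows that $\bar\varphi$ has the required form. By (3.2) and (3.4),
$$\Big|\bar\varphi[h_0](a)-\sum_kw_k(a)f(k)\Big|\le\frac\eta4+\delta.$$
Together with (3.3), this gives (3.1). □

## 4. Two perturbation lemmas

Let $V,V'\subset H_t\times Q$ and $G\in C(H_t,\mathbb R^n)$. We say that $V'$ *$(r,\eta,G)$-shadows* $V$ if, whenever $(h,v)\in V$ and $\rho(h',h)\le r$, there is $v'$ such that
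$$(h',v')\in V',\qquad|v'-G(h')-v|\le\eta.$$
For $\epsilon\in(0,1)$, set
$$\alpha=\frac{\epsilon}{12n+6},\qquad\beta=\frac{\alpha}{2nM},\qquad\eta=\eta(\epsilon)=\frac{\alpha\beta}{100}. \tag{4.1}$$
It is essential that $\eta$ does not depend on the radius $r$ in the next lemma.

**Lemma 4.1.** *Let $\epsilon\in(0,1)$, $r>0$, and $V\subset H_t\times Q$. Let $\mathcal B\subset\mathcal E$ be a nonempty compact set of records satisfying $\{h\}\times R\subset V$. Then there are $r'>0$ and $g\in C(A,\mathbb R^n)$, $\|g\|\le\epsilon$, with the following property. For each $G\in C(H_{t-1},\mathbb R^n)$ there is a closed set $\mathcal C'\subset\mathcal D$ such that:*

(a) *$\mathcal C'\subset\mathcal B^{[\epsilon+\|G\|]}$, and $\Gamma\le\epsilon$ on $\mathcal C'$;*

(b) *if a compact set $V'$ $(r,\eta,G+g)$-shadows $V$, then*
$$\operatorname{pr}\{(h,v,\sigma,R)\in\mathcal E\cap\mathcal C':\{h\}\times R\subset V'\}$$
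*$(r',\epsilon,G)$-shadows $\operatorname{pr}\mathcal B$.*

*Proof.* We may assume that $r\le\eta$ and that $A_1$ and $A_2$ have no isolated points.

*Step 1. A lottery.* Fix $d=(h_0,v^0,\sigma_0,R_0)\in\mathcal B$ and apply Lemma 3.1. Put $\mathbb T=\mathbb R/\mathbb Z$, $\Lambda_0=0$, and $\Lambda_j=\lambda_1+\dots+\lambda_j$. For $y\in Y$ and $\theta\in\mathbb T$, set
$$D(y,\theta)=\{x_j:\ y\in\operatorname{supp}\lambda_j,\ \theta\in[\Lambda_{j-1}(y),\Lambda_j(y)]\bmod1\}.$$
This correspondence has a compact graph and nonempty values. It is single-valued unless $\theta$ is one of the breakpoints $\Lambda_j(y)$. Let $D^\pm$ be its coordinatewise envelopes. For an integer $N>4mM/\eta$, counting grid points in the arcs gives
$$\Big|\frac1N\sum_{l=1}^ND^\pm\Big(y,\theta+\frac lN\Big)-\bar\varphi(y)\Big|<\eta\quad\text{for all }y,\ \theta. \tag{4.2}$$

Let $K_i=\operatorname{supp}p_i$. Choose $\theta^*$ such that, for each $k\in\prod_iK_i$ and $q(\cdot|h_0,k)$-almost every $z$, no point $\theta^*+l/N$ is a breakpoint at $(k,z)$. This excludes only countably many values of $\theta^*$.

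Define finite sets $C_i$ of *tickets*, each ticket consisting of a *site* and a *phase*:
$$C_1=K_1\times\{\theta^*+l/N\}_{l=1}^N,\qquad C_2=K_2\times\{l/N\}_{l=1}^N,\qquad C_i=K_i\times\{0\}\quad(i\ge3).$$
Let $\pi_i\in P(C_i)$ be the product of $p_i$ and the uniform law on the phases. For a profile $c$ of tickets, let $k(c)$ be the profile of sites and $\theta(c)$ the sum of the phases. By the choice of $\theta^*$,
$$W(c)=\int D^\pm(k(c),z,\theta(c))\,q(dz|h_0,k(c))$$
does not depend on the sign.

Every player has an opponent among players 1 and 2, and that opponent's phase is uniform. Thus (3.1) and (4.2) imply that
$$W_i(c_i,\pi_{-i})<v_i^0+2\eta,\qquad W_i(\pi)>v_i^0-2\eta. \tag{4.3}$$

For continuous functions $\psi^\pm:Y\times\mathbb T\to Q$ with $\psi^-\le D^-$ and $\psi^+\ge D^+$, put
$$F^\pm(h,a,\theta)=\int\psi^\pm(a,z,\theta)\,q(dz|h,a).$$
We can choose $\psi^\pm$ so that, for all $c,i,a_i,\theta$,
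$$\begin{gathered}|F^\pm(h_0,k(c),\theta(c))-W(c)|<\eta,\\ \sum_{c_{-i}}\pi_{-i}(c_{-i})\,F_i^+\big(h_0,(a_i,k(c_{-i})),\theta+\theta(c_{-i})\big)<v_i^0+2\eta.\end{gathered} \tag{4.4}$$
Indeed, these inequalities hold with $D^\pm$ in place of $\psi^\pm$, again by (3.1) and (4.2). Approximate the semicontinuous functions $D^\pm$ monotonically by continuous ones, and use the compactness of $A_i\times\mathbb T$.

Finally, choose $\gamma=\gamma_d\in(0,r)$ such that $F^\pm$ change by at most $\eta$ when $(h,a)$ moves by at most $\gamma$.

*Step 2. The perturbation.* The sets
$$\{(h,v):\rho(h,h_0)<\gamma_d/2,\ |v-v^0|<\eta\},\qquad d\in\mathcal B, \tag{4.5}$$
cover $\operatorname{pr}\mathcal B$. Take a finite subcover, indexed by $\mathcal L\subset\mathcal B$, and put $r'=\min_{d\in\mathcal L}\gamma_d/2$.

Let $d\in\mathcal L$. A *test* for player $i$ is a function $\zeta_i:C_i\to\{-1,1\}$. Player 1 *monitors* all the other players, and player 2 monitors player 1. A *label* of a player consists of one of his tickets and a test for each player whom he monitors.

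Assign to each label a *center* in that player's action set. For $i\ge3$, the center is the site. For $i=1,2$, choose the centers within $\gamma_d/2$ of their sites and pairwise distinct, also for different $d\in\mathcal L$. This is where (A) is used.

Choose $\kappa\in(0,r')$ such that the closed $2\kappa$-balls about distinct centers are disjoint. The closed $\kappa$-balls are called *cells*. Let $E_i$ be the union of the cells of player $i$ belonging to $d$. Take continuous functions $\chi_i,b_i:A_i\to[0,1]$ such that:

- $\chi_i=1$ on $E_i$, and $\chi_i=0$ outside the corresponding open $2\kappa$-balls;
- $b_i=1$ at the centers belonging to $d$, and $b_i=0$ outside $E_i$.

An action in one of these $2\kappa$-balls carries the label of its center. Given a profile of labels, player $i$ pays his monitor the amount
$$e_i=\zeta_i(c_i)-\langle\zeta_i,\pi_i\rangle.$$
Let $L_i$ be his receipts minus his payment, so that $|L_i|\le2n$. Set
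$$g_i^d(a)=\alpha\Big(\prod_j\chi_j(a_j)\Big)\big(L_i(a)+(4n+2)b_i(a_i)\big),\qquad g=\sum_{d\in\mathcal L}g^d. \tag{4.6}$$
The functions $g^d$ are continuous and have disjoint supports. Hence $\|g\|\le(6n+2)\alpha$. Moreover, $g(a)=g^d(a)$ whenever $a_1\in E_1$ or $a_2\in E_2$.

*Step 3. Robust equilibria.* Fix $d\in\mathcal L$. Choose continuous maps $\theta_i:A_i\to\mathbb T$, $i=1,2$, equal on each cell of $d$ to its phase. Put $\Theta(a)=\theta_1(a_1)+\theta_2(a_2)$.

For $\sigma_i\in P(E_i)$, let $\hat\sigma_i$ be the law of the ticket. Let $\Sigma^d$ be the set of $\sigma\in\prod_iP(E_i)$ such that
$$\beta_i:=\|\hat\sigma_i-\pi_i\|_1\le\beta\quad\text{for all }i.$$
It is a product of nonempty compact convex sets. On it, $\|\hat\sigma-\pi\|_1\le n\beta=\alpha/(2M)$, and the same bound holds with one player omitted.

Assume that $\rho(h,h_0)\le\gamma$ and that a Borel function $f:A\to\mathbb R^n$ satisfies, coordinatewise,
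$$F^-(h,a,\Theta(a))-2\eta\le f(a)\le F^+(h,a,\Theta(a))+2\eta. \tag{4.7}$$
By (4.4), $|f(a)-W(c)|\le4\eta$ whenever $a\in\prod_iE_i$ has tickets $c$. By (4.3) and (4.4), for all $\sigma\in\Sigma^d$ and all $a_i\in A_i$,
$$\begin{aligned}f_i(a_i,\sigma_{-i})&\le v_i^0+5\eta+\alpha/2\le v_i^0+\alpha,\\ f_i(\sigma)&\ge v_i^0-6\eta-\alpha/2\ge v_i^0-\alpha.\end{aligned} \tag{4.8}$$

We claim that *if $f$ is also continuous, then $f+g$ has a Nash equilibrium in $\Sigma^d$.* By Glicksberg's fixed point theorem [13], the game restricted to $\Sigma^d$ has an equilibrium $\sigma$. The expected payment of player $i$ is
$$\bar e_i=\langle\mathbb E\zeta_i,\hat\sigma_i-\pi_i\rangle\le\beta_i.$$
We consider two deviations which stay in $\Sigma^d$. Both use only centers, so neither decreases the term containing $b_i$ in (4.6).

First, a monitor can keep his ticket law and use the test $\operatorname{sign}(\hat\sigma_j-\pi_j)$, where $\operatorname{sign}0=1$, for each player $j$ whom he monitors. His own payment is unchanged, and his $f$-payoff falls by at most $8\eta$. His receipts increase by the sum of the nonnegative numbers $\beta_j-\bar e_j$. Since everybody is monitored,
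$$\alpha(\beta_i-\bar e_i)\le8\eta\quad\text{for all }i. \tag{4.9}$$

Second, player $i$ can change his ticket law to $\pi_i$ and keep the law of his tests. His receipts are unchanged and his expected payment becomes zero. By (4.3),
$$\begin{aligned}W_i(\pi_i-\hat\sigma_i,\hat\sigma_{-i})&=W_i(\pi_i-\hat\sigma_i,\pi_{-i})+W_i(\pi_i-\hat\sigma_i,\hat\sigma_{-i}-\pi_{-i})\\&\ge-4\eta-\alpha\beta_i/2.\end{aligned}$$
Thus his $f$-payoff falls by at most $12\eta+\alpha\beta_i/2$, and so
$$\alpha\bar e_i\le12\eta+\alpha\beta_i/2. \tag{4.10}$$

Adding (4.9) and (4.10), we obtain $\beta_i\le40\eta/\alpha<\beta$. The restrictions on the ticket laws are therefore inactive. By linearity, $\sigma_i$ is a best reply in $P(E_i)$.

By (4.8), the second deviation yields at least
$$v_i^0-\alpha-2n\alpha+(4n+2)\alpha=v_i^0+(2n+1)\alpha.$$
An action outside $E_i$ yields at most $v_i^0+\alpha+2n\alpha$, since $g=g^d$ also after a unilateral deviation. This proves the claim.

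*Step 4. Proof of (a).* Given $G$, set
$$R^d_h=\{((a,z),x)\in Y\times Q:\ \rho\big(x-G(h)-g(a),\,D(a,z,\Theta(a))\big)\le\eta\}.$$
Let $\mathcal C'$ consist of the records which, for some $d\in\mathcal L$, satisfy
$$\rho(h,h_0)\le\gamma,\quad|v-G(h)-v^0|\le(6n+3)\alpha,\quad\sigma\in\Sigma^d,\quad R\subset R_h^d. \tag{4.11}$$
This set is closed. For such a record, both functions $R^\pm[h]-G(h)-g$ satisfy (4.7). Hence (4.8) gives $\Gamma\le2(6n+3)\alpha=\epsilon$.

Furthermore, $\rho(\sigma,\sigma_0)\le\gamma+\beta+\eta\le\epsilon$. Each point of $R$ is within $\max\{r,\|G\|+\|g\|+\eta\}$ of some $(y_j,x_j)\in R_0$. Together with (4.11), this proves (a).

*Step 5. Proof of (b).* Let $(h_1,v^1)\in\operatorname{pr}\mathcal B$ and $\rho(h,h_1)\le r'$. Choose $d\in\mathcal L$ whose set (4.5) contains $(h_1,v^1)$. Then $\rho(h,h_0)\le\gamma$. Consider the compact set
$$R=\{(y,x)\in R_h^d:(h,y,x)\in V'\}.$$

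Its sections are nonempty. Indeed, given $y=(a,z)$, choose $j$ as in the definition of $D(y,\Theta(a))$. Then $(h_0,y_j,x_j)\in V$, and $(h,y)$ is within $r$ of $(h_0,y_j)$. The shadowing hypothesis supplies a point of $R(y)$.

Take $\varphi_k$ as in (2.2). By the uniform continuity of $g$ and of $\psi^\pm(a,z,\Theta(a))$, the function $\varphi_k[h]-G(h)-g$ satisfies (4.7) for large $k$. By Step 3, $\varphi_k[h]$ has a Nash equilibrium in $\Sigma^d$. By (4.8), its payoff is within $(6n+3)\alpha$ of $G(h)+v^0$.

Now (P3) gives a record $(h,v,\sigma,R)\in\mathcal E\cap\mathcal C'$ with
$$|v-G(h)-v^1|\le\epsilon/2+\eta\le\epsilon.$$
This completes the proof. □

**Lemma 4.2.** *Let $(U,\mathcal C)$ be admissible, let $r>0$, and let $t_0\le T$ be finite. There is an admissible pair $(U',\mathcal C')$ such that $U'\subset U$, $\mathcal C_t'\subset\mathcal C_t^{[r]}$ for all $t$, and $\Gamma<r$ on $\mathcal C'_t$ for $t\le t_0$.*

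*Proof.* Take a finitary $\bar u\in U$. Choose a finite $\tau\ge t_0$ such that $\bar u$ depends only on the first $\tau$ stages, $\mathcal C_t=\mathcal D_t$ for $t>\tau$, and the sets $V_t,\mathcal B_t$ of (2.3) are nonempty.

Choose $\epsilon_1<\min\{1,r/2\}$ such that the $3\epsilon_1$-ball about $\bar u$ lies in $U$. Put $\epsilon_{t+1}=\eta(\epsilon_t)\le\epsilon_t/2$. Choose $r_\tau>0$ such that $\bar u$ changes by at most $\epsilon_{\tau+1}/2$ over distances at most $r_\tau$ in $H_\tau$.

For $t=\tau,\dots,1$, apply Lemma 4.1 to $\epsilon_t,r_t,V_t,\mathcal B_t$ and obtain $r_{t-1}$ and $g_t$. Set
$$G_0=0,\qquad G_t=g_1(a_1)+\dots+g_t(a_t),$$
where now $a_j$ denotes the action profile of stage $j$. For $t\le\tau$, let $\mathcal C_t'$ be the set which Lemma 4.1 associates with $G_{t-1}$. For $t>\tau$, put $\mathcal C_t'=\mathcal D_t$. Since $\epsilon_t+\|G_{t-1}\|\le2\epsilon_1<r$, the required inclusions and gap bounds follow from (a).

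Let $U'\subset U$ be the open ball about $\bar u+G_\tau$ of radius $\epsilon_{\tau+1}/2$. Take a finitary $u'\in U'$ and define $V_t'$ by (2.3) for $u'$ and $\mathcal C'$, starting from any $\tau'\ge\tau$ such that $u'$ depends only on the first $\tau'$ stages.

The set $V_\tau'$ projects onto $H_\tau$. By (2.4), it $(r_\tau,\epsilon_{\tau+1},G_\tau)$-shadows $V_\tau$. By (b) and backward induction, $V_t'$ $(r_t,\epsilon_{t+1},G_t)$-shadows $V_t$ for all $t\le\tau$. In particular, $V_0'\neq\emptyset$. □

## 5. Proof of Theorem 1.1

**Lemma 5.1.** *Let $(U,\mathcal C)$ be admissible and $r_0>0$. Then each game in a residual subset of $U$ has an SPE whose payoff is the $v$-component of a record in $\mathcal C_1^{[r_0]}$.*

*Proof.* We construct families $\mathcal U_k$ of triples, each consisting of an admissible pair and a radius. Let $\mathcal U_0=\{(U,\mathcal C,r_0)\}$.

Let $(\tilde U,\tilde{\mathcal C},\tilde r)\in\mathcal U_{k-1}$. Admissibility passes to nonempty open subsets. By Lemmas 4.2 and 2.1, every nonempty open subset of $\tilde U$ therefore contains the first component of a triple $(U',\mathcal C',r')$ such that $(U',\mathcal C')$ is admissible and
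$$\begin{gathered}(\mathcal C_t')^{[r']}\subset\tilde{\mathcal C}_t^{[\tilde r]}\quad\text{for all }t,\\ \Gamma<1/k\ \text{ on }(\mathcal C_t')^{[r']}\quad\text{for }t\le\min\{k,T\}.\end{gathered} \tag{5.1}$$
Take a maximal family of such triples with disjoint sets $U'\subset\tilde U$. These families together form $\mathcal U_k$. The union $O_k$ of the open sets in $\mathcal U_k$ is dense in $U$.

Let $u\in\bigcap_kO_k$. It determines a nested sequence $(U_k,\mathcal C^k,r_k)\in\mathcal U_k$. Choose finitary $u_k\in U_k$ with $u_k\to u$. Choose $\tau_k\to T$ for which the sets $\mathcal B_t^k$, given by (2.3) for $u_k$ and $\mathcal C^k$, are nonempty.

Let $\mathcal B_t^*$ be the compact set of all cluster points of sequences $d_k\in\mathcal B_t^k$. By (5.1),
$$\emptyset\ne\mathcal B_1^*\subset\mathcal C_1^{[r_0]},\qquad\Gamma\le0\ \text{ on each }\mathcal B_t^*.$$
Passing to the limit in (2.3) and (2.4), we obtain the following property.

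**(P4)** If $(h,v,\sigma,R)\in\mathcal B_t^*$ and $x\in R(y)$, then $x\in\operatorname{co}u(\Omega(h,y))$. If $t<T$, then also $((h,y),x)\in\operatorname{pr}\mathcal B_{t+1}^*$.

A continuous surjection between compact metric spaces has a Borel right inverse (see [14]). We can thus select, in a Borel way, a record in $\mathcal B_t^*$ over each point of $\operatorname{pr}\mathcal B_t^*$, and a point of $R(y)$ for each pair $(R,y)$.

Start from any record in $\mathcal B_1^*$ and alternate these two selections. This assigns to every nonterminal history $h$ a record $(h,v(h),s(h),R_h)$, depending on $h$ in a Borel way, such that $v(h,y)\in R_h(y)$ for all $y$.

By (P1), $s(h)$ is a Nash equilibrium, with payoff $v(h)$, of the stage game with continuation payoffs $v(h,\cdot)$. Hence, starting from any history, $v_i(h_t)$ is a bounded martingale under $s$. It is a bounded supermartingale under any deviation of player $i$.

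By (P4) and the continuity of $u$, we have $v(h_t)\to u(\omega)$ along every play $\omega$. When $T<\infty$, this reads $v(h_T)=u(\omega)$. Therefore
$$u_i(s_i',s_{-i}|h)\le v_i(h)=u_i(s|h),$$
and $s$ is the required SPE. □

The pair $(\{\|u\|<M\},(\mathcal D_t))$ is admissible. Applying Lemma 5.1 for $M=1,2,\dots$, we see that assertion (i) holds on a residual set.

We turn to (ii). Let $E(u)$ be the set of limits of payoff vectors of $\delta_k$-equilibria with signals of $u$, where $\delta_k\to0$. A $\delta$-equilibrium of $u'$ is a $(\delta+2\|u-u'\|)$-equilibrium of $u$, with or without signals. Hence $E$ has a closed graph. For each closed rational cube $B\subset\mathbb R^n$, the set
$$\Phi_B=\{u:E(u)\cap B\ne\emptyset\}$$
is therefore closed.

Put $U=\operatorname{int}\Phi_B\cap\{\|u\|<M\}$, $\mathcal C_1=\{d:v\in B\}$, and $\mathcal C_t=\mathcal D_t$ for $t>1$. We claim that this pair is admissible if $U\ne\emptyset$.

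Let $u\in U$ depend only on the first $\tau$ stages. Let $s^k$ be $\delta_k$-equilibria with signals, $\delta_k\to0$, whose payoffs converge to a point of $B$. Let $V_t^*$ be the set of cluster points of sequences $(h_k,u(s^k|h_k,\xi_k))$, where $h_k\in H_t$ and $\xi_k$ is any list of past signals. Clearly, $V_\tau^*\subset V_\tau$.

Suppose that such a sequence converges, along a subsequence, to $(h,v)\in V_{t-1}^*$. Let $R_k$ be the closure of
$$\{(y,u(s^k|h_k,y,\xi_k,\xi)):\ y\in Y_t,\ \xi\in[0,1]\}.$$
Along a further subsequence, $R_k\to R$ and $s^k(h_k,\xi_k)\to\sigma$. Then $\{h\}\times R\subset V_t^*$. The functions
$$\varphi_k(y)=\int_0^1u(s^k|h_k,y,\xi_k,\xi)\,d\xi\in\operatorname{co}R_k(y)$$
show that $(h,v,\sigma,R)$ satisfies (P2). By backward induction, $V_t^*\subset V_t$ for $t\ge1$, and $V_0\neq\emptyset$. This proves the claim.

Apply Lemma 5.1 to these pairs, for all $B$, all integers $M\ge1$, and all rational $r_0>0$. Discard the resulting meager sets and the nowhere dense boundaries of the sets $\Phi_B$. Since each point of $E(u)$ lies in arbitrarily small rational cubes, every remaining game has the following property.

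**(P5)** Each point of $E(u)$ is a limit of SPE payoffs of $u$.

To pass from payoffs to outcomes, add $m$ players with singleton action sets and payoffs $\psi\in C(\Omega,\mathbb R^m)$. This changes neither the equilibria nor assumption (A). Thus (P5) holds for a generic pair $(u,\psi)$. By the Kuratowski–Ulam theorem [14], for a generic $u$ and every $m$, it holds for a dense set of $\psi$.

Fix such a $u$, and let $\mu$ be a limit of outcomes of $\delta_k$-equilibria with signals of $u$, where $\delta_k\to0$. For a dense set of $\psi$, and hence for all $\psi$, the vector $\int\psi\,d\mu$ is a limit of integrals of $\psi$ with respect to SPE outcomes of $u$. Since $m$ is arbitrary, $\mu$ lies in the weak closure of the set of these outcomes.

If (ii) failed for $u$, the compactness of $P(\Omega)$ would give such a $\mu$ outside this closure. Thus (i) and (ii) hold on a residual set, which contains a dense $G_\delta$ set. □

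## 6. Proof of Theorem 1.2

As in [6], we combine a vanishing chance move with a nonconvex set of continuation payoffs. An additional initial move selects the set on which the noise is present. This makes the failure of existence survive generic perturbations.

*The game form.* Player $t$ moves at stage $t$.

- Player 1 chooses $c\in\{0,1\}^{\mathbb N}$.
- Player 2 chooses $x=(a,b)\in X=[0,1]\times[-1,1]$.
- Players 3 and 4 each choose *stop* or *go*.
- Chance selects $z\in[-1,1]$, equal to $\pm\nu(c,x)$ with equal probabilities.
- Player 5 chooses $L$ or $R$, and then player 6 chooses $l$ or $r$.

Here $(x_m)$ is a fixed dense sequence in $X$, and
$$\nu(c,x)=\sum_{m\ge1}c_m\max\{0,\,2^{-m}-|x-x_m|\}.$$

Define $u^0$ as follows. Player 1 always receives $0$. If somebody stops, player 2 receives $-10$ and the others receive $0$. Otherwise the payoffs are:

| | Player 2 | Player 3 | Player 4 | Player 5 | Player 6 |
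|---|---|---|---|---|---|
| $Ll$ | $a$ | $3$ | $-1$ | $0$ | $1$ |
| $Lr$ | $a$ | $3$ | $-1$ | $0$ | $0$ |
| $Rl$ | $-10$ | $-10$ | $-10$ | $-1$ | $0$ |
| $Rr$ | $a$ | $-1$ | $3$ | $1$ | $b$ |

Let $U$ be the open ball about $u^0$ of radius $\eta=1/100$, and let $u\in U$. For plays in which nobody stops, set
$$F(c,x)=\tfrac12\big[u_2(c,x,0,Ll)+u_2(c,x,0,Rr)\big],$$
$$D(c,x,z)=u_6(c,x,z,Rr)-u_6(c,x,z,Rl).$$
Let $\omega$ be a nondecreasing modulus of continuity of $u_2$ in $z$. Call $(c,x)$ *separating* if $D(c,x,\nu)D(c,x,-\nu)<0$, where $\nu=\nu(c,x)$.

**Lemma 6.1.** *In any SPE of $u\in U$, the payoff $w(c,x)$ of player 2 after $(c,x)$ satisfies:*

(a) *$w\le F+\omega(\nu)$;*

(b) *$w<-9$ if $\nu=0$;*

(c) *$w\ge F-\omega(\nu)$ if $(c,x)$ is separating.*

*Proof.* Suppose that nobody has stopped, and fix $z$. After $L$, player 6 chooses $l$. Let $p$ be the probability of $L$, and $p'$ that of $r$ after $R$.

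If $p>0$, the optimality of $L$ gives $p'\le0.6$, and then the expected $u^0$-payoff of player 4 is at most $-1$. If $p=0$, the expected $u^0$-payoff of player 3 is at most $-1$.

Consequently, if $p>0$ for both $z=\pm\nu$, player 4 stops after *go*. If $p=0$ for both, then either player 3 surely stops, or player 4 goes with probability at most $2\eta$. In these cases $w<-9<F$. This proves (b).

In the remaining case, $p>0$ at exactly one value of $z$. Let $P_{Ll},P_{Rl},P_{Rr}$ be the probabilities of the outcomes after two *go* moves. At that value of $z$, the probability of $Rl$ is at least $0.4(1-p)$. It follows that $|P_{Ll}-P_{Rr}|\le4P_{Rl}$. Thus the payoff of player 2 after two *go* moves is at most
$$F+\eta|P_{Ll}-P_{Rr}|-9P_{Rl}+\omega(\nu)\le F+\omega(\nu).$$
Stopping gives him less than $F$, so (a) follows.

At a separating pair, the outcome after two *go* moves is $Ll$ for one value of $z$ and $Rr$ for the other. Players 4 and 3 then strictly prefer *go*. This gives (c). □

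Let $e_m$ be the $m$th unit sequence. For a finitely supported $c$ and $k\in\mathbb N$, let $\mathcal G(c,k)$ be the set of $u\in U$ with the following property.

**(P6)** For each $x$ with $\nu(c,x)=D(c,x,0)=0$, there is $m>k$, beyond the support of $c$, such that $|x_m-x|<1/k$ and $(c+e_m,x_m)$ is separating.

The set of such $x$ is compact and depends upper semicontinuously on $u$. Separation is an open condition. Hence $\mathcal G(c,k)$ is open.

It is also dense. Given $u$ and $\epsilon>0$, cover this compact set by finitely many open $1/k$-balls about points $x_m$. Choose the indices $m$ so large, and the points $x_m$ so close to the set, that $|D|<\epsilon$ at the points
$$\big(c+e_m,\ x_m,\ \pm\nu(c+e_m,x_m)\big).$$
These points are distinct, since $\nu(c+e_m,x_m)>0$. By Tietze's theorem, a perturbation of $u_6$ of norm at most $2\epsilon$ gives $D$ any prescribed signs there.

Let $u$ belong to all the countably many sets $\mathcal G(c,k)$. We show that $u$ has no SPE. Set
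$$J_k=\Big(\frac12-\frac1{k+3},\ \frac12-\frac1{k+4}\Big),\qquad k\ge1.$$
Start with $c^0=0$ and $N_0=\{0,1\}^{\mathbb N}$. We construct indices $m_1<m_2<\cdots$, points $c^k=c^{k-1}+e_{m_k}$, and clopen neighborhoods $N_k\subset N_{k-1}$ of $c^k$. Let $B_k$ be the closed $2^{-m_k}$-ball about $x_{m_k}$. We require that, for all $c\in N_k$,
$$(c,x_{m_k})\text{ is separating},\qquad F(c,x)\pm\omega(2^{-m_k})\in J_k\quad\text{for all }x\in B_k. \tag{6.1}$$

Suppose that the first $k-1$ steps have been made. Since $|F-a|<\eta$ and $|D-b|<2\eta$, the Poincaré–Miranda theorem gives $x\in X$ such that $D(c^{k-1},x,0)=0$ and $F(c^{k-1},x)$ is the midpoint of $J_k$. By (6.1), $x$ lies in none of $B_1,\dots,B_{k-1}$. Hence $\nu(c^{k-1},x)=0$.

By (P6), we can take $m_k$ so large, and $x_{m_k}$ so close to $x$, that $c^k\in N_{k-1}$ and (6.1) holds at $c^k$. By continuity, it holds on a clopen neighborhood $N_k\subset N_{k-1}$.

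The point $c=\lim c^k$ belongs to every $N_k$. By (6.1), the balls $B_k$ are disjoint. Thus $\nu(c,\cdot)\le2^{-m_k}$ on $B_k$, and $\nu(c,\cdot)=0$ outside their union. In an SPE, Lemma 6.1 would give
$$w(c,x)<\tfrac12\quad\text{for all }x\in X,\qquad w(c,x_{m_k})\to\tfrac12.$$
Then player 2 would have no optimal action, pure or mixed, after $c$. This contradiction proves Theorem 1.2. □

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] A. J. Zaslavski, "Generic well-posedness for a class of equilibrium problems," *Journal of Inequalities and Applications*, vol. 2008, Article ID 581917, 2008.

[3] D. Fudenberg and D. Levine, "Subgame-perfect equilibria of finite- and infinite-horizon games," *Journal of Economic Theory*, vol. 31, pp. 251–268, 1983.

[4] C. Harris, "Existence and characterization of perfect equilibrium in games of perfect information," *Econometrica*, vol. 53, pp. 613–628, 1985.

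[5] C. Harris, P. Reny, and A. Robson, "The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization," *Econometrica*, vol. 63, pp. 507–544, 1995.

[6] E. G. J. Luttmer and T. Mariotti, "The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a comment," *Econometrica*, vol. 71, pp. 1909–1911, 2003.

[7] W. He and Y. Sun, "Dynamic games with (almost) perfect information," *Theoretical Economics*, vol. 15, pp. 811–859, 2020.

[8] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, pp. 1041–1063, 1990.

[9] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, pp. 861–872, 1990.

[10] R. J. Aumann and M. B. Maschler, with R. E. Stearns, *Repeated Games with Incomplete Information*, MIT Press, Cambridge, Mass, USA, 1995.

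[11] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM Journal on Computing*, vol. 39, pp. 195–259, 2009.

[12] A. M. Manelli, "Cheap talk and sequential equilibria in signaling games," *Econometrica*, vol. 64, pp. 917–942, 1996.

[13] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, pp. 170–174, 1952.

[14] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, NY, USA, 1995.
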